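\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RH}{\mathcal{RH}^{\infty}}
\newcommand{\Db}{\bar{\mathbb D}}

\title{\bf Clock Offsets Tolerated by Linear Time-Invariant Controllers:\\
Single-Input Systems of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large an unknown constant offset between the sensor and controller clocks can be if one linear time-invariant controller is to stabilize a plant from time-stamped state measurements. Let $L^*$ be the supremal length of the offset range for the discretized system; the timing model caps the usable length at twice the update period $h$. For every exponentially unstable, controllable single-input plant of order $n$ and every non-pathological $h$, we prove
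\[
\frac{\gamma-28\rho}{8n}\le\frac1{L^*}\le\frac{2(\gamma+\rho)}{n+1},
\]
where $\rho$ is the largest modulus of a plant pole and $\gamma$ is the value of one scalar Nevanlinna--Pick problem. For a fixed plant, as $h\to\infty$ away from an explicit set of exceptional periods, we next show that $L^*\sim4n/\gamma$ and evaluate $\gamma$ asymptotically. Thus every mode, stable or not, adds the same amount to the tolerable range. In the same limit, and away from $n$ threshold error sizes, an error in the actuator model replaces $n$ by an integer determined by the size of the error. Finally, for generic two-input plants with exactly one unstable pole $a>0$, we show that $L^*$ has the exact order $\exp(-2ah/\lfloor(4n+2)/3\rfloor)$ as $h\to\infty$.
\end{abstract}

\section{Introduction}
A controller that receives its measurements over a network can compensate for irregular sampling and transmission delays if each measurement carries a time-stamp. The compensation relies on agreement between the sensor and controller clocks. However, a constant offset between two clocks cannot in general be determined by exchanging messages over links with unknown delays \cite{Freris}. A designer therefore needs to know how large an offset a given plant allows.

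Wakaiki, Okano, and Hespanha \cite{WOH} posed this question for linear time-invariant (LTI) controllers. For a first-order plant with pole $a>0$ and update period $h$, they showed that the supremal length of the offset range is
\begin{equation}\label{eq:scalar}
L^*=\frac4a\operatorname{artanh}e^{-ah}.
\end{equation}
For plants of higher order they gave a sufficient condition of small gain type. They left the problem open for general-order systems and for systems with model uncertainty.

In this paper, we address both cases. Three features separate them from the first-order case:

{\it A curve of uncertain parameters:}
The offset moves a vector of $n$ plant coefficients along a curve. For $n=1$ this curve is an interval, and the conformal mapping method for gain margins \cite{Tannenbaum,KT} applies. For $n\ge2$ it is not a convex set, as the parameterization of robust controllers in \cite{RM} would require.

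{\it Several free functions:}
Studies of the delay margin of scalar loops \cite{MM,QZC,RKL} work with one free analytic function, whereas a state measurement provides $n$ of them. Already for the poles $a,2a,\dots,na$, our problem becomes an interpolation problem into the symmetrized polydisc. This is a case of $\mu$-synthesis for which few explicit solutions are known \cite{Young}.

{\it Stable modes cannot be discarded:}
The offset also acts on the stable modes, and an LTI controller can use their response to counteract its effect on the unstable ones.

Our contributions concern controllable plants with a pole in the open right half-plane and non-pathological update periods. First, for every such single-input plant, we bound $L^*$ from both sides in terms of the value $\gamma$ of a scalar interpolation problem (Theorem~\ref{thm:main}). If $\gamma\ge56\rho$, where $\rho$ is the largest modulus of a pole, then $L^*$ lies between $n/(3\gamma)$ and $16n/\gamma$. Repeated, complex, and imaginary poles are allowed.

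Second, we find the sharp constant for a fixed single-input plant as $h\to\infty$ away from exceptional periods (Theorem~\ref{thm:sharp}). If the poles are real, no periods are excluded, and the result reads
\begin{equation}\label{eq:intro}
L^*\sim\frac{4n}{a_1}\,e^{-Hh},
\end{equation}
where $a_1$ is the largest pole and $H$ is the sum of the positive poles. The exponent is the quantity that governs the data rate needed for stabilization \cite{NE}. The constant exceeds what the small gain condition can certify by a factor of at least $2n$. If the actuator model has an error of size $e^{-\theta Hh}$ with $k<\theta<k+1$ and $1\le k<n$, then $4n$ in \eqref{eq:intro} becomes $4k$.

Third, we show that a second input can change the exponent itself. We determine the exponent for generic two-input plants with one unstable pole (Theorem~\ref{thm:two}).

These limitations are specific to the controller class. Okano et al.\ \cite{OWYH} showed that general causal controllers can cancel clock mismatches when the plant has two distinct poles. Polytopic and norm-bounded overapproximations give sufficient conditions for stability under offsets \cite{WOHsat} and sampling jitter \cite{SL}. In contrast, our upper bounds on $L^*$ apply to LTI controllers of every order.

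The paper proceeds as follows. Section~2 states the problem, and Section~3 converts it into an interpolation problem. Section~4 gives the two-sided bound for single-input systems. Section~5 treats the sharp constant and model uncertainty, and Section~6 treats two-input systems.

{\it Notation and definitions:}
We write $\mathbb D$ and $\Db$ for the open and closed unit discs, and $j$ for the imaginary unit. As in \cite{WOH}, the variable $z$ stands for the unit delay, so $\RH$ consists of the real-rational functions without poles in $\Db$. The supremum norm on $\Db$ is $\|\cdot\|_\infty$, and $\mathbf M(\RH)$ is the set of matrices over $\RH$. A function is holomorphic on $\Db$ if it is so in a neighborhood of $\Db$. Differentiation is denoted by $D$. The divided difference of $f$, with repeated points allowed, is $[s_0,\dots,s_k]f$. For entire $f$, the Hermite--Genocchi formula gives
\begin{equation}\label{eq:HG}
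|[s_0,\dots,s_k]f|\le\frac1{k!}\max\bigl\{|f^{(k)}(s)|:s\in\operatorname{conv}(s_0,\dots,s_k)\bigr\}.
\end{equation}

\section{Problem Statement}
We use the closed-loop system of \cite{WOH}. The plant is
\[
\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,
\]
with $u(t)=u_k$ on $[kh,(k+1)h)$. In each such interval the sensor samples the state at a time $s_k$ and reports the time-stamp $s_k+\Delta$, which lies in the same interval. The offset $\Delta$ is constant and unknown. An estimator propagates the sample from the reported time to $(k+1)h$ with the plant model, which gives $\hat x_{k+1}$. A finite-dimensional causal LTI controller computes $u_k$ from $\hat x_k,\hat x_{k-1},\dots$.

\begin{assumption}\label{ass:basic}
The pair $(A,B)$ is controllable, $A$ has an eigenvalue with positive real part, and $h$ is non-pathological: $e^{ah}\ne e^{a'h}$ for all distinct eigenvalues $a,a'$ of $A$.
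\end{assumption}

This assumption is in force throughout. Since $A$ is real, it implies $e^{ah}\ne1$ for every nonzero eigenvalue $a$. Let $p(s):=\det(sI-A)$, and list its roots $a_1,\dots,a_n$ by decreasing real part. Let $\nu\ge1$ be the number of roots with positive real part, and put $\rho:=\max_i|a_i|$. Define
\[
\Lambda:=e^{Ah},\qquad \Gamma:=\int_0^he^{At}B\,dt,\qquad r(\Delta):=\int_0^\Delta e^{-At}B\,dt.
\]
By \cite[Propositions 3.2, 3.3, and 4.5]{WOH}, stabilizing the loop is equivalent to stabilizing the left coprime fraction $(I-z\Lambda)^{-1}\bigl(z\Gamma-z(1-z)\Lambda r(\Delta)\bigr)$. This is the case $\delta=0$ of the system
\begin{equation}\label{eq:sys}
\hat x_{k+1}=\Lambda\hat x_k+\Gamma u_k-\Lambda\bigl(r(\Delta)+\delta\bigr)(u_k-u_{k-1}).
\end{equation}

The constant matrix $\delta\in\mathbb R^{n\times m}$ represents model uncertainty. For example, suppose that after each update the actuator adds an unmodeled transient $v(t-kh)(u_k-u_{k-1})$, which ends before the sample is taken. Then the estimates obey \eqref{eq:sys} with $\delta=-e^{-A\Delta}\int e^{-At}Bv(t)\,dt$.

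\begin{problem}
Given $\eta\ge0$, find the supremum $L^*(\eta)$ of all $L$ such that one LTI controller internally stabilizes \eqref{eq:sys} for all $|\Delta|\le L/2$ and all $\|\delta\|\le\eta$. In particular, find $L^*:=L^*(0)$.
\end{problem}

The system \eqref{eq:sys} is defined for all real $\Delta$, but the timing model requires $|\Delta|<h$. Hence the physically usable length is $\min\{L^*,2h\}$, as is also the case for \eqref{eq:scalar}.

\section{Reduction to an Interpolation Problem}
\subsection{Characteristic function of the closed-loop system}
We call an $m\times n$ matrix $T$ {\em admissible} if $T=z(1-z)X\Lambda$ for some $X\in\mathbf M(\RH)$ such that
\[
Y:=(I-z\Lambda)^{-1}(I-z\Gamma X)\in\mathbf M(\RH).
\]

\begin{lemma}\label{lem:youla}
The controllers that stabilize \eqref{eq:sys} for $\Delta=0$ and $\delta=0$ are exactly $u=-XY^{-1}\hat x$ with $T$ admissible. Such a controller stabilizes \eqref{eq:sys} for a given $(\Delta,\delta)$ if and only if $\det\bigl(I-T(z)(r(\Delta)+\delta)\bigr)\ne0$ on $\Db$.
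\end{lemma}
\begin{proof}
The pair $(I-z\Lambda,z\Gamma)$ is left coprime. Hence the nominally stabilizing controllers correspond to the stable solutions of $(I-z\Lambda)Y+z\Gamma X=I$ \cite{Vidyasagar}. They are causal because $Y(0)=I$. The loop with \eqref{eq:sys} is stable if and only if
\[
(I-z\Lambda)Y+\bigl(z\Gamma-z(1-z)\Lambda(r+\delta)\bigr)X=I-z(1-z)\Lambda(r+\delta)X
\]
is invertible on $\Db$. The determinant of this matrix is $\det(I-T(r+\delta))$.
\end{proof}

We write
\[
F(z,\Delta):=\det\bigl(I-T(z)r(\Delta)\bigr).
\]
Note that $F(0,\Delta)=F(z,0)=1$.

\subsection{Interpolation conditions for single-input systems}
From here to the end of Section~5, $m=1$ and $B=b$. Let $p_+$ be the monic factor of $p$ that contains the roots with $\operatorname{Re}s\ge0$. Suppose that $\tau$ is holomorphic on $\Db$ and $f$ is holomorphic near the roots of $sp_+(s)$. We write $\tau\simeq f$ if
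\[
\tau(0)=0\quad\text{and}\quad\frac{\tau(e^{-sh})-f(s)}{sp_+(s)}\ \text{ is holomorphic at every root of }sp_+(s).
\]
These are Hermite interpolation conditions on $\tau$. Their nodes are $0$ and the points $e^{-ah}$ with $ap_+(a)=0$, and distinct roots give distinct nodes. The relation $\simeq$ is preserved by linear combinations and products.

For a row vector $T\in\mathbf M(\RH)$, put $\tau_i:=TA^{i-1}b$. By controllability, $\tau_1,\dots,\tau_n$ can be prescribed freely, and they determine $T$. Expanding $r$ gives
\begin{equation}\label{eq:series}
F(z,\Delta)=1+\sum_{i\ge1}\tau_i(z)\frac{(-\Delta)^i}{i!}.
\end{equation}
By the Cayley--Hamilton theorem, $F(z,\cdot)$ solves $Dp(-D)\varphi=0$.

\begin{lemma}\label{lem:interp}
The vector $T$ is admissible if and only if $\tau_i\simeq s^i$ for $i=1,\dots,n$. In that case $\tau_i\simeq s^i$ for all $i\ge1$.
\end{lemma}
\begin{proof}
Both conditions imply $T(0)=T(1)=0$, so we may write $T=z(1-z)X\Lambda$ with $X$ stable. The only possible poles of $Y$ in $\Db$ are the points $e^{-ah}$ with $p_+(a)=0$. Fix such a root $a$, of multiplicity $q$, and put $z=e^{-sh}$ for $s$ near $a$.

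Let $\psi(s):=(1-e^{-sh})/s$ and $S:=\Lambda\psi(A)$. Then
\[
I-z\Lambda=(sI-A)\psi(sI-A),\qquad\Gamma=Sb.
\]
By Assumption~\ref{ass:basic}, $\psi(aI-A)$ and $S$ are invertible. Conjugating by $S$, we see that $Y$ is holomorphic at $s=a$ if and only if $(sI-A)^{-1}(I-zbXS)$ is.

Apply the latter matrix to $f_i(A)b$, where $f_i(s):=s^{i-1}/\psi(s)$. The function $(sI-A)^{-1}(f_i(A)-f_i(s)I)b$ is holomorphic at $a$, and
\[
zXSf_i(A)b=\frac{\tau_i(z)}{1-z}=\frac{\tau_i(z)}{s\psi(s)}.
\]
Up to a holomorphic term, the result is therefore
\[
(sI-A)^{-1}b\;\frac{s^i-\tau_i(e^{-sh})}{s\psi(s)}.
\]
By controllability, $(sI-A)^{-1}b$ has a pole of order exactly $q$ at $a$. Thus the last expression is holomorphic if and only if $s(s-a)^q$ divides $s^i-\tau_i(e^{-sh})$ near $a$. The vectors $f_i(A)b$, $i=1,\dots,n$, form a basis, and both assertions follow.
\end{proof}

\subsection{The scalar problem}
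Our bounds are stated in terms of
\begin{equation}\label{eq:gamma}
\gamma:=\inf\{\|g\|_\infty:\ g\in\RH,\ g\simeq s\}.
\end{equation}
Nodes on the unit circle affect such a problem only through the prescribed values. This fact is classical (cf.\ \cite{KT}), but we include a proof that covers repeated nodes.

\begin{lemma}\label{lem:boundary}
Let $f$ be a real polynomial. Let $\tau$ be holomorphic on $\Db$ and satisfy the conditions of $\tau\simeq f$ at the nodes in $\mathbb D$. Suppose that $\|\tau\|_\infty<c$ and that $|f(a)|<c$ at every root of $sp_+(s)$ on the imaginary axis. Then some $\tilde\tau\in\RH$ satisfies $\tilde\tau\simeq f$ and $\|\tilde\tau\|_\infty<c$.
\end{lemma}
\begin{proof}
Truncating the Taylor series and adding a small correcting polynomial, we may assume that $\tau$ is rational. We treat the boundary nodes $\xi=e^{-ah}$ one at a time. Let $q$ be a polynomial with $q(\xi)=1$ that vanishes to order $n+1$ at all other nodes. Define
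\[
v_t(z):=\frac{t}{t+1-\bar\xi z}\qquad(0<t<1).
\]
On $\Db$ we have $|v_t|\le1=v_t(\xi)$, and $v_t\to0$ uniformly away from $\xi$ as $t\to0$. For each $z\in\Db$, all but at most one of $v_t(z),v_{t^2}(z),\dots,v_{t^N}(z)$ lie within $\sqrt t$ of $0$ or $1$. Their mean $v(z)$ therefore lies within $1/N+\sqrt t$ of $[0,1]$.

Add $(f(a)-\tau(\xi))qv$ to $\tau$. This corrects the value at $\xi$. For large $N$ and small $t$, the change is small away from $\xi$, while near $\xi$ the new values are close to the segment from $\tau(\xi)$ to $f(a)$. Hence the norm remains below $c$.

Next correct the derivatives of orders $l=1,2,\dots$ at $\xi$ in turn, by adding multiples of $(z-\xi)^lqv_t$. The required multiple does not depend on $t$, and the norm of this function tends to $0$ with $t$. When all nodes are done, average the result with $\overline{\tau(\bar z)}$ to make it real.
\end{proof}

In particular, $\gamma\le\|g\|_\infty$ for every $g\simeq s$ that is holomorphic on $\Db$, whether rational or not.

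\begin{remark}
Suppose that $a_1,\dots,a_\nu$ are distinct. By Pick's theorem for $g(z)/z$, the number $\gamma$ is the smallest $c>0$ that is at least the modulus of every imaginary eigenvalue and satisfies
\[
\left[\frac{c^2-a_i\bar a_le^{(a_i+\bar a_l)h}}{1-e^{-(a_i+\bar a_l)h}}\right]_{i,l=1}^{\nu}\ge0.
\]
This is a generalized eigenvalue problem. If $\nu=1$ and there is no nonzero imaginary eigenvalue, then $\gamma=a_1e^{a_1h}$.
\end{remark}

\section{Two-sided Bound on Offsets for Single-input Systems}
\subsection{Main result for general-order plants}
The following theorem holds for every order and every non-pathological period.

\begin{theorem}\label{thm:main}
Let $m=1$ and let Assumption~\ref{ass:basic} hold. Then
\begin{equation}\label{eq:main}
\frac{\gamma-28\rho}{8n}\le\frac1{L^*}\le\frac{2(\gamma+\rho)}{n+1}.
\end{equation}
Furthermore, for every $g\in\RH$ with $g\simeq s$, the vector
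\begin{equation}\label{eq:design}
T:=\begin{bmatrix}g&g^2&\cdots&g^n\end{bmatrix}
\begin{bmatrix}b&Ab&\cdots&A^{n-1}b\end{bmatrix}^{-1}
\end{equation}
is admissible. Its controller stabilizes \eqref{eq:sys} with $\delta=0$ whenever $|\Delta|\le(n+1)/(4(\|g\|_\infty+\rho))$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf1}.
\end{proof}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, if $\gamma\ge56\rho$, then
\[
\frac n{3\gamma}\le L^*\le\frac{16n}\gamma.
\]
If $\gamma\ge56\rho$ or $\rho h\le n$, then the ratio of $\min\{L^*,2h\}$ to $\min\{n/\gamma,h\}$ lies between two positive absolute constants.
\end{corollary}

The idea behind \eqref{eq:design} is that $e^{-g(z)\Delta}$ satisfies all the interpolation conditions on $F$ and has no zeros. A plant of order $n$ lets the controller reproduce this function up to order $n$ in $\Delta$. The left inequality in \eqref{eq:main} shows that, for $\gamma\ge56\rho$, no LTI controller improves on this design with a near-optimal $g$ by more than a constant factor.

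\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{sec:pf1}
To prove necessity, we extract a solution of the scalar problem from an arbitrary controller. For a holomorphic function $\varphi$ without zeros on $[-1,1]$, define
\[
J(\varphi):=\frac2\pi\int_{-1}^1\frac{\varphi'(x)}{\varphi(x)}\sqrt{1-x^2}\,dx.
\]
The weight has total mass one, and $J(\varphi_1\varphi_2)=J(\varphi_1)+J(\varphi_2)$. Every $x_0\notin[-1,1]$ can be written as $(w+1/w)/2$ with $|w|<1$. The Cauchy transform of the semicircle law gives $J(x-x_0)=-2w$, so
\begin{equation}\label{eq:two}
|J(x-x_0)|<2,
\end{equation}
however close $x_0$ is to the interval.

\begin{lemma}\label{lem:extract}
Let $T$ be admissible and let $F\ne0$ on $\Db\times[-L/2,L/2]$. Put
\[
\varphi_z(x):=F(z,Lx/2),\qquad g_T(z):=-\frac2LJ(\varphi_z).
\]
Then $g_T$ is holomorphic on $\Db$ and $g_T\simeq s$.
\end{lemma}
\begin{proof}
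By \eqref{eq:series} and Lemma~\ref{lem:interp}, for each $\Delta$ we have $F-1\simeq e^{-s\Delta}-1$ and $\partial_\Delta F\simeq-se^{-s\Delta}$. Hence $-\partial_\Delta F/F\simeq s$. By compactness these quotients are holomorphic in a common neighborhood of $\Db$, and $g_T$ is an average of them.
\end{proof}

The next lemma bounds $J$ on exponential polynomials. The growth estimate in its first step is of the type due to Tijdeman \cite{Tijdeman}.

\begin{lemma}\label{lem:J}
Let $(D-\alpha_0)\cdots(D-\alpha_n)\varphi=0$, where $|\alpha_i|\le\kappa$ for all $i$. If $\varphi$ has no zeros on $[-1,1]$, then $|J(\varphi)|\le4n+28\kappa$.
\end{lemma}
\begin{proof}
Normalize $\varphi$ so that its maximum modulus on the complex unit disc is $1$, attained at $x_*$ with $|x_*|=1$. Newton's interpolation formula for the operator $e^{xD}$ on the solution space gives
\[
\varphi(x)=\sum_{i=0}^n\bigl([\alpha_0,\dots,\alpha_i]e^{(\cdot)x}\bigr)\,
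\bigl((D-\alpha_0)\cdots(D-\alpha_{i-1})\varphi\bigr)(0).
\]
By \eqref{eq:HG}, the first factor has modulus at most $|x|^ie^{\kappa|x|}/i!$. By Cauchy's estimates, the second has modulus at most $\sum_l\binom il\kappa^{i-l}l!\le i!e^\kappa$. Therefore
\[
|\varphi(x)|\le e^K\quad(|x|\le20),\qquad K:=n\log21+21\kappa.
\]

Let $x_i$ be the zeros of $\varphi$ in $|x|<20$, with multiplicity. In this disc,
\[
\varphi=e^Ku\prod_i\beta_i,\qquad\beta_i(x):=\frac{20(x-x_i)}{400-\bar x_ix},
\]
where $u$ has no zeros and $|u|\le1$. We claim that each factor $f\in\{u,\beta_1,\beta_2,\dots\}$ satisfies
\begin{equation}\label{eq:factor}
|J(f)|\le1.3\log(1/|f(x_*)|).
\end{equation}
With $t:=|x_i|$, we have
\[
|\beta_i(x_*)|\le\frac{20(1+t)}{400+t},\qquad
\frac{\beta_i'}{\beta_i}=\frac1{x-x_i}+\frac{\bar x_i}{400-\bar x_ix}
=\frac{400-t^2}{(x-x_i)(400-\bar x_ix)}.
\]

i) If $t\le2$, then $|J(\beta_i)|\le2+2/398$ by \eqref{eq:two}, while $\log(1/|\beta_i(x_*)|)\ge\log6.7>1.9$.

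ii) If $2<t<20$, then
\[
|J(\beta_i)|\le\frac{(20-t)(20+t)}{(t-1)(400-t)}\le\frac{22}{380}(20-t),\qquad
\log\frac1{|\beta_i(x_*)|}\ge1-|\beta_i(x_*)|\ge\frac{19}{420}(20-t).
\]
The ratio of the two constants is less than $1.28$.

iii) The function $v:=-\log|u|$ is harmonic and nonnegative. Harnack's inequalities give
\[
|u'/u|=|\nabla v|\le\tfrac2{19}v\le\tfrac2{19}\bigl(\tfrac{21}{19}\bigr)^2v(x_*)\qquad\text{on }[-1,1].
\]

This proves \eqref{eq:factor}. Since $|\varphi(x_*)|=1$, the logarithms in \eqref{eq:factor} sum to $K$. Thus $|J(\varphi)|\le1.3K\le4n+28\kappa$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Let $0<L<L^*$, and take the admissible $T$ of a controller that tolerates $|\Delta|\le L/2$. Each $\varphi_z$, $z\in\Db$, satisfies the hypotheses of Lemma~\ref{lem:J} with $\kappa=\rho L/2$. Lemmas~\ref{lem:boundary} and \ref{lem:extract} then give
\[
\gamma\le\|g_T\|_\infty\le\frac{8n}L+28\rho.
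\]
Letting $L\to L^*$ proves the left inequality in \eqref{eq:main}.

Now let $T$ be given by \eqref{eq:design}. Then $\tau_i=g^i\simeq s^i$ for $i\le n$, so $T$ is admissible. Fix $\Delta$, and let $Q$ be the polynomial of degree at most $n$ that interpolates $e^{-s\Delta}$ at the roots of $sp(s)$, with multiplicity. Write $Q(s)=1-sq(s)$. Then $q$ interpolates $(1-e^{-s\Delta})/s$ at the roots of $p$, so $r(\Delta)=q(A)b$. Since $\deg q<n$, we obtain
\[
F(z,\Delta)=1-g(z)q(g(z))=Q(g(z)).
\]
Put $w:=g(z)$ and $y:=(\|g\|_\infty+\rho)|\Delta|$. The interpolation error is
\[
e^{-w\Delta}-Q(w)=wp(w)\,[w,0,a_1,\dots,a_n]e^{-(\cdot)\Delta}.
\]
Multiplying by $e^{w\Delta}$ and using \eqref{eq:HG}, we find
\[
|1-e^{w\Delta}F(z,\Delta)|\le\frac{y^{n+1}e^y}{(n+1)!}.
\]
If $y\le(n+1)/4$, the right-hand side is at most $(e^{5/4}/4)^{n+1}<1$, because $(n+1)!\ge((n+1)/e)^{n+1}$. Hence $F(z,\Delta)\ne0$ on $\Db$. Letting $\|g\|_\infty\to\gamma$ proves the right inequality.
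\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:main}]
The case $\gamma\ge56\rho$ follows directly from \eqref{eq:main}. If $\gamma<56\rho$ and $\rho h\le n$, then $L^*\ge n/(114\rho)\ge h/114$ and $n/\gamma\ge h/56$. Both minima are then comparable to $h$.
\end{proof}

\section{Asymptotically Exact Bound and Model Uncertainty}
\subsection{Main result for long update periods}
We now fix the plant and let $h\to\infty$. Define
\[
H:=a_1+\dots+a_\nu>0,\qquad M:=e^{Hh}.
\]
We call the eigenvalues of maximal real part {\em dominant}, and list them with multiplicity as $a_1,\dots,a_{\nu_0}$. Put
\begin{equation}\label{eq:mu}
\mu(h):=\sum_a a\operatorname*{Res}_{u=0}\ \prod_{i=1}^{\nu_0}\frac1{1-e^{(a_i-a)h-u}},
\end{equation}
where the sum runs over the distinct dominant eigenvalues. The substitution $y=1-e^{-u}$ shows that $(1-e^{-u})^{-q}$ has residue $1$ for every $q\ge1$. Hence
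\[
\mu(h)=\begin{cases}
a_1&\text{if $a_1$ is the only dominant eigenvalue, of any multiplicity,}\\
\sigma+\omega\cot\omega h&\text{if the dominant eigenvalues are a simple pair $\sigma\pm j\omega$.}
\end{cases}
\]
For $\varepsilon>0$, we say that $h$ is {\em $\varepsilon$-regular} if $|\mu(h)|\ge\varepsilon$ and $|1-e^{(a-a')h}|\ge\varepsilon$ for all distinct eigenvalues $a,a'$.

\begin{theorem}\label{thm:sharp}
Fix a controllable single-input plant with $\nu\ge1$, fix $\varepsilon>0$, and let $h\to\infty$ through $\varepsilon$-regular values. Then $\gamma\sim|\mu(h)|M$ and
\begin{equation}\label{eq:sharp}
L^*\sim\frac{4n}\gamma\sim\frac{4n}{|\mu(h)|}e^{-Hh}.
\end{equation}
More generally, let $\eta=\eta(h)\ge0$ and $k\in\{1,\dots,n\}$. Suppose that $\eta M^k\to0$ and, if $k<n$, that $\eta M^{k+1}\to\infty$. Then
\begin{equation}\label{eq:stair}
L^*(\eta)\sim\frac{4k}\gamma.
\end{equation}
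If $\eta M\to\infty$, then for large $h$ no LTI controller stabilizes \eqref{eq:sys} for all $\|\delta\|\le\eta$, even with $\Delta=0$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf2}.
\end{proof}

Thus the tolerable length is asymptotically a staircase function of the model accuracy. Each improvement of the accuracy by a factor $M$ adds $4/\gamma$, until all $n$ modes are in use.

\begin{remark}
If the eigenvalues are real and $\varepsilon<\min\{1,a_1\}$, then every large $h$ is $\varepsilon$-regular, and \eqref{eq:sharp} becomes \eqref{eq:intro}. In general, $\mu$ is a quotient of trigonometric polynomials in $h$ with real frequencies. It does not vanish identically, since it tends to the dominant eigenvalue of largest imaginary part as $h\to-j\infty$. By the Kronecker--Weyl theorem, the upper density of the periods that are not $\varepsilon$-regular therefore tends to zero with $\varepsilon$. Theorem~\ref{thm:main} still applies to those periods, provided they are non-pathological.
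\end{remark}

\begin{example}
A linearized pendulum on a cart has, after scaling time, the eigenvalues $1,0,0,-1$. Here $\gamma=e^h$ and $L^*\sim16e^{-h}$. By \eqref{eq:scalar}, the unstable mode on its own allows only about $4e^{-h}$. For the model errors $\eta=e^{-3h/2}$, $e^{-5h/2}$, and $e^{-7h/2}$, the tolerable lengths are asymptotic to $4e^{-h}$, $8e^{-h}$, and $12e^{-h}$, respectively.
\end{example}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:pf2}
All limits below are taken through $\varepsilon$-regular periods. Implied constants may depend on the plant and on $\varepsilon$. We first solve the scalar problem asymptotically.

\begin{lemma}\label{lem:asym}
\begin{enumerate}
\item[(a)] For each fixed real polynomial $f$, some $\tau\in\RH$ satisfies $\tau\simeq f$ and $\|\tau\|_\infty=O(M)$.
\item[(b)] Fix $\vartheta\in(0,1]$. Every $g\simeq s$ satisfies $\max_{|z|=\vartheta}|g(z)|\ge(1-o(1))\vartheta^\nu|\mu(h)|M$, uniformly in $g$.
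\item[(c)] We have $\gamma\sim|\mu(h)|M$, and $\gamma/M$ is bounded above and away from zero.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $z_i:=e^{-a_ih}$ for $i\le\nu$, so that $z_i\to0$. The polynomial of degree at most $\nu$ that satisfies the conditions of $\tau\simeq f$ in $\mathbb D$ has the Newton form
\[
\tau(z)=z\sum_{l=1}^\nu d_l\prod_{i<l}(z-z_i).
\]
The coefficient $d_l$ is the sum of the residues of $\tau(z)/(z\prod_{i\le l}(z-z_i))$. Near the node $e^{-ah}$, substitute $z=e^{-ah-u}$. This gives
\begin{equation}\label{eq:dl}
d_l=(-1)^{l+1}e^{(a_1+\dots+a_l)h}\sum_a\operatorname*{Res}_{u=0}\frac{f(a+u/h)}{\prod_{i\le l}(1-e^{(a_i-a)h-u})},
\end{equation}
where $a$ runs over the distinct values among $a_1,\dots,a_l$.

By regularity, there is a small circle around $u=0$, independent of $h$, that encloses no other pole and on which every factor in the denominator is bounded away from zero. The residues in \eqref{eq:mu} and \eqref{eq:dl} are therefore bounded. Consequently $d_\nu=O(M)$, $d_l=o(M)$ for $l<\nu$, and
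\[
\|\tau\|_\infty=|d_\nu|+o(M).
\]
Lemma~\ref{lem:boundary} now gives (a).

Take $f(s)=s$ and $l=\nu$. If $a$ is not dominant, the factor with $i=1$ tends to infinity on the circle, so the residue tends to $0$. If $a$ is dominant, the factors with $i>\nu_0$ tend to $1$. Hence $|d_\nu|=(|\mu(h)|+o(1))M$, and Lemma~\ref{lem:boundary} gives $\gamma\le(1+o(1))|\mu(h)|M$.

For every $g\simeq s$ and large $h$,
\[
d_\nu=\frac1{2\pi j}\oint_{|z|=\vartheta}\frac{g(z)\,dz}{z\prod_{i\le\nu}(z-z_i)}.
\]
This proves (b), and the case $\vartheta=1$ completes the proof of (c).
\end{proof}

Since \eqref{eq:sharp} is the case $\eta=0$, $k=n$ of \eqref{eq:stair}, it remains to prove \eqref{eq:stair} and the last assertion of the theorem.

\begin{proof}[\bf Proof of the lower bound]
Fix $\vartheta\in(0,1)$ and put $L:=4k\vartheta^2/\gamma$, so that $L=O(1/M)$. Choose $g\in\RH$ with $g\simeq s$ and $\|g\|_\infty\le\gamma/\vartheta$. Define
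\[
w:=\frac{Lg}{4k},\qquad\tilde g:=\frac g{1+w^2},\qquad
F_0(z,\Delta):=\Bigl(1-\frac{\Delta\tilde g(z)}k\Bigr)^k.
\]
We have $\|w\|_\infty\le\vartheta$, so $\tilde g\in\RH$ and $\|\tilde g\|_\infty=O(M)$. The map $w\mapsto2w/(1+w^2)$ is the conformal map of the first-order solution \cite{Tannenbaum,WOH}. For $\Delta=(L/2)\cos\phi$,
\begin{equation}\label{eq:F0}
|F_0|=\left|\frac{(1-we^{j\phi})(1-we^{-j\phi})}{1+w^2}\right|^k\ge\left(\frac{(1-\vartheta)^2}2\right)^k\qquad\text{on }\Db.
\end{equation}

We now approximate $F_0$ by the function $F$ of an admissible $T$. Write
\[
F_0=1+\sum_{i\ge1}c_i\tilde g^i\frac{(-\Delta)^i}{i!},\qquad c_i:=\frac{i!}{k^i}\binom ki,
\]
where $c_1=1$ and $c_i=0$ for $i>k$. We have $\tilde g\simeq\tilde s$, with $\tilde s:=s/(1+(Ls/(4k))^2)$. Modulo $sp_+(s)$, the function $s^i-c_i\tilde s^i$ equals a real polynomial of degree at most $n$. Its coefficients are $O(1)$ for $i\le n$ and $O(L^2)$ for $i=1$. By Lemma~\ref{lem:asym}(a) and linearity, there are $e_i\in\RH$ such that
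\[
e_i\simeq s^i-c_i\tilde s^i,\qquad\|e_1\|_\infty=O(L^2M),\qquad\|e_i\|_\infty=O(M)\quad(2\le i\le n).
\]
Define $T$ by $\tau_i:=c_i\tilde g^i+e_i$, $i=1,\dots,n$. Then $T$ is admissible and $\|T\|_\infty=O(M^k)$. By \eqref{eq:series}, uniformly for $z\in\Db$ and $|\Delta|\le L/2$,
\[
F-F_0=\sum_{i\le k}e_i\frac{(-\Delta)^i}{i!}+O(\|T\|_\infty L^{k+1})=O(1/M).
\]
Moreover, $|T\delta|=O(\eta M^k)\to0$. In view of \eqref{eq:F0}, $F-T\delta$ has no zeros for large $h$. Lemma~\ref{lem:youla} gives $\liminf\gamma L^*(\eta)\ge4k\vartheta^2$, and we let $\vartheta\to1$.
\end{proof}

\begin{proof}[\bf Proof of the upper bound]
Fix $\vartheta\in(0,1)$. Suppose first that a controller tolerates all $\|\delta\|\le\eta$ at $\Delta=0$, where $\eta>0$. Taking $\delta$ along a coordinate axis, we see that each entry of $\eta T$ omits $(-\infty,-1]\cup[1,\infty)$ on $\Db$. Each entry also vanishes at $0$, so it is subordinate to $2z/(1+z^2)$. Hence
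\begin{equation}\label{eq:Tbound}
\max_{|z|\le\vartheta}\|T(z)\|=O(1/\eta).
\end{equation}
Since $Tb\simeq s$, Lemma~\ref{lem:asym}(b) gives $\eta M=O(1)$. This proves the last assertion of the theorem.

Now suppose that $\limsup\gamma L^*(\eta)>c>0$. Along a sequence of periods, choose controllers that tolerate the length $L:=c/\gamma$ and the error $\eta$. We shall show that $c\le4k$.

Let $\varphi_z$ be as in Lemma~\ref{lem:extract}, and let $q_z$ be its Taylor polynomial of degree $k$ at $x=0$. Let $\|q_z\|\ge1$ be the largest modulus of a coefficient. By \eqref{eq:series},
\[
\varphi_z-q_z=O(\|T(z)\|L^{k+1})
\]
on every compact subset of $\mathbb C$. If $k<n$, this is $O(1/(\eta M^{k+1}))=o(1)$ for $|z|\le\vartheta$, by \eqref{eq:Tbound}. If $k=n$, then $\|T(z)\|=O(\max_{i\le n}|\tau_i(z)|)=O(\|q_z\|L^{-n})$. In both cases
\begin{equation}\label{eq:nearpoly}
\varphi_z-q_z=o(\|q_z\|),
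\end{equation}
uniformly for $|z|\le\vartheta$ and locally uniformly in $x$.

We claim that
\begin{equation}\label{eq:2k}
\limsup\ \max_{|z|\le\vartheta}|J(\varphi_z)|\le2k.
\end{equation}
For each period choose a maximizing $z$. By \eqref{eq:nearpoly}, every subsequence has a further subsequence along which $\varphi_z/\|q_z\|$ converges locally uniformly to a nonzero polynomial of some degree $d\le k$. Take an open disc that contains $[-1,1]$ and the zeros of this polynomial. By Hurwitz's theorem and the maximum principle,
\[
\varphi_z/\|q_z\|=u(x)(x-x_1)\cdots(x-x_d),
\]
where $u$ converges uniformly on the disc to a nonzero constant. The zeros $x_i$ lie outside $[-1,1]$, by stability. Thus $|J(\varphi_z)|\le2d+o(1)$ by \eqref{eq:two}, which proves \eqref{eq:2k}.

Finally, apply Lemma~\ref{lem:asym}(b) and (c) to $g_T$. Together with \eqref{eq:2k}, they give
\[
(1-o(1))\vartheta^\nu\gamma\le\frac{4k+o(1)}L.
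\]
Therefore $c\le4k\vartheta^{-\nu}$, and we let $\vartheta\to1$.
\end{proof}

\subsection{Comparison with the small gain condition}
The sufficient condition of \cite[Theorem 4.4]{WOH} implies that
\begin{equation}\label{eq:sg}
\|Tr(\Delta)\|_\infty<1\qquad(|\Delta|\le L/2).
\end{equation}
In the limit of Theorem~\ref{thm:sharp}, any such $L$ is at most $L^*=O(1/M)$. We have
\[
Tr(L/2)\simeq1-e^{-sL/2}=sL/2+O(L^2).
\]
By Lemma~\ref{lem:asym}(a), adding a function of norm $O(L^2M)=o(1)$ turns $Tr(L/2)$ into an interpolant of $sL/2$. Hence $L\le(2+o(1))/\gamma$. The small gain condition thus certifies asymptotically at most the fraction $1/(2n)$ of the true length.

\section{Exact Decay Rate for Two-input Systems with One Unstable Pole}
\subsection{Main result for two-input plants}
Let $m=2$ and $n\ge2$. Suppose that $A$ has a simple eigenvalue $a>0$ and that all other eigenvalues have negative real part. Constant changes of state and input coordinates do not affect $L^*$, so we may assume
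\begin{equation}\label{eq:form}
A=\begin{bmatrix}a&0\\0&A_s\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\b_1&b_2\end{bmatrix}.
\end{equation}
Let $p_s$ be the characteristic polynomial of $A_s$.

\begin{assumption}\label{ass:gen}
The pair $(A_s,b_2)$ is controllable. Moreover, for $\iota=0$ and $\iota=1$, the expansion at infinity
\[
\frac{s^\iota p_s(s)}{p_s(s-a)}=\text{polynomial}+\sum_{l\ge0}m_ls^{-l-1}
\]
has nonsingular Hankel matrices $[m_{i+l}]_{i,l=0}^{e}$ for $e=0,\dots,n-2$.
\end{assumption}

This assumption holds generically. The Hankel determinants are polynomials in $a$ and the coefficients of $p_s$, so one example suffices. If $p_s$ has distinct negative roots and $a$ is small, then for each $\iota$ the $n-1$ residues of the quotient have the same sign, and the Hankel matrices are definite.

\begin{theorem}\label{thm:two}
Consider a plant \eqref{eq:form} with $a>0$ and $A_s$ Hurwitz that satisfies Assumption~\ref{ass:gen}. Put $N:=\lfloor(4n+2)/3\rfloor$. There are constants $c_1,c_2>0$, depending on the plant, such that
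\[
c_1e^{-2ah/N}\le L^*\le c_2e^{-2ah/N}
\]
for all sufficiently large non-pathological $h$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf3}.
\end{proof}

For a controllable single-input plant with the same $A$, the length is of order $e^{-ah}$ along regular periods. The stable modes thus improve the constant when there is one input, and they improve the exponent when there are two.

\subsection{Proof of Theorem \ref{thm:two}}\label{sec:pf3}
Let $U$ be the real solution space of $Dp_s(-D)\varphi=0$. By controllability of $(A_s,b_2)$, the constant $1$ and the entries of $\int_0^\Delta e^{-A_st}b_2\,dt$ form a basis of $U$. Put
\[
V:=U+\mathbb Re^{-a\Delta},\qquad W:=e^{-a\Delta}U,
\]
so that $\dim V=n+1$ and $\dim W=n$. The number $N$ arises from the following Hermite--Pad\'e problem at $\Delta=0$.

\begin{lemma}\label{lem:pade}
\begin{enumerate}
\item[(a)] Some $(\alpha,\beta)\in V\times W$ satisfies $\alpha=1+O(\Delta^{\lceil N/2\rceil})$ and $\beta-\alpha=O(\Delta^N)$.
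\item[(b)] No $(\alpha,\beta)\in V\times W$ satisfies $\alpha=1+O(\Delta^{\lfloor N/2\rfloor+1})$ and $\beta-\alpha=O(\Delta^{N+1})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $3\le N\le2n-1$ and $4n\le3N\le4n+2$. For polynomials $f,g$, for $k\ge1$, and for $\iota\in\{0,1\}$, we have
\begin{equation}\label{eq:normal}
\deg g\le n-1-k,\quad\deg\bigl(g\,s^\iota p_s(s)-f\,p_s(s-a)\bigr)\le k-2\quad\Longrightarrow\quad g=0.
\end{equation}
Indeed, put $e:=n-1-k$, which we may assume is nonnegative. The hypotheses imply that the coefficients of $s^{-1},\dots,s^{-e-1}$ in $g\,s^\iota p_s(s)/p_s(s-a)$ vanish. These are the homogeneous equations of a nonsingular Hankel matrix. The case $k=\iota=1$ of \eqref{eq:normal} shows that $sp_s(s)$ and $p_s(s-a)$ are coprime. Hence $p_s(-a)\ne0$, that is, $1\notin W$.

Represent an exponential polynomial as $(2\pi j)^{-1}\oint e^{-s\Delta}R(s)\,ds$, with $R$ strictly proper and the contour enclosing its poles. It is $O(\Delta^k)$ if and only if $R=O(s^{-k-1})$ at infinity. The elements of $V$ and $W$ correspond, respectively, to
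\[
R=\frac{f(s)}{(s-a)s^\iota p_s(s)}\quad\text{with }\iota=1,\qquad R=\frac{g(s)}{(s-a)p_s(s-a)}.
\]
Derivatives of elements of $V$ have the first form with $\iota=0$.

(a) Put $k:=\lceil N/2\rceil\le n$ and $l:=2n+1-k\ge N$. The conditions $\alpha=1+O(\Delta^k)$ and $\beta-\alpha=O(\Delta^l)$ are $2n+1$ linear equations in $2n+1$ unknowns. It suffices to show that the homogeneous system has only the zero solution.

For such a solution, $\beta=O(\Delta^k)$, so $\deg g\le n-1-k$. The difference $\beta-\alpha$ corresponds to
\[
\frac{g\,sp_s(s)-f\,p_s(s-a)}{(s-a)\,sp_s(s)\,p_s(s-a)}.
\]
The denominator has degree $2n$, so the numerator has degree at most $2n-l-1=k-2$. By \eqref{eq:normal}, $g=0$. Then $f=0$, because $k-2<\deg p_s$.

(b) Suppose that such a pair exists, and put $k:=\lfloor N/2\rfloor$, so that $N\ge2n-k$. We have $\beta'\in W$, $\beta'=O(\Delta^k)$, and $\beta'-\alpha'=O(\Delta^N)$. Repeat the computation above for $(\alpha',\beta')$ with $\iota=0$. The denominator now has degree $2n-1$, so the numerator has degree at most $2n-N-2\le k-2$. By \eqref{eq:normal}, $\beta'=0$. Thus $\beta=1$, which contradicts $1\notin W$.
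\end{proof}

Put $z_1:=e^{-ah}$. Only the first row of $Y$ can have a pole in $\Db$, and only at $z_1$. The first row of $\Gamma$ is $[(e^{ah}-1)/a\ \ 0]$. It follows that $T\in\mathbf M(\RH)$ is admissible if and only if
\begin{equation}\label{eq:adm2}
T(0)=T(1)=0\quad\text{and the first row of $T(z_1)$ is }[a\ \ 0\ \cdots\ 0].
\end{equation}
The second condition is equivalent to the first row of $I-T(z_1)r(\Delta)$ being $[e^{-a\Delta}\ \ 0]$ for all $\Delta$.

\begin{proof}[\bf Proof of the lower bound]
Rescaling the stable state and the second input by the same factor multiplies $b_1$ by that factor and leaves the rest of \eqref{eq:form} unchanged. So $b_1$ can be made arbitrarily small. For fixed $h$, $L$, and $T$, the condition \eqref{eq:adm2} does not involve $b_1$, and the absence of zeros of $F$ on $\Db\times[-L/2,L/2]$ is an open condition in $b_1$. It therefore suffices to treat $b_1=0$.

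Take $(\alpha,\beta)$ from Lemma~\ref{lem:pade}(a). Write $\alpha=ce^{-a\Delta}+\alpha_0$ and $\beta=e^{-a\Delta}\beta_0$, with $\alpha_0,\beta_0\in U$. Define
\[
\zeta:=\frac{z(1-z)}{z_1(1-z_1)},\qquad
E(z,\Delta):=\begin{bmatrix}1&-c(1-\zeta)-\zeta\beta_0\\ \zeta e^{-a\Delta}&(1-\zeta)(1+\zeta\alpha_0)\end{bmatrix}.
\]
A direct computation gives
\begin{equation}\label{eq:detE}
\det E=1+\zeta(\alpha-1)+\zeta^2(\beta-\alpha).
\end{equation}
In particular $\det E(z,0)=1$, so $E(z,0)^{-1}$ is a polynomial matrix.

The first column of $E(z,0)-E(z,\Delta)$ is a multiple of $1-e^{-a\Delta}$. The second consists of combinations of elements of $U$ that vanish at $\Delta=0$. Hence there is a unique real polynomial matrix $T$ with
\[
I-T(z)r(\Delta)=E(z,0)^{-1}E(z,\Delta).
\]
When $\zeta=0$, the matrix $E$ does not depend on $\Delta$, so $T(0)=T(1)=0$. At $z=z_1$ we have $\zeta=1$, and the right-hand side equals
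\[
\begin{bmatrix}0&1\\-1&1\end{bmatrix}\begin{bmatrix}1&-\beta_0\\e^{-a\Delta}&0\end{bmatrix},
\]
whose first row is $[e^{-a\Delta}\ \ 0]$. Thus $T$ is admissible, and $F=\det E$.

For large $h$ and $|\Delta|\le L/2\le1$, \eqref{eq:detE} gives $|F-1|\le C(e^{ah}L^{N/2}+e^{2ah}L^N)$ on $\Db$, with $C$ independent of $h$. This is less than $1$ if $L=c_1e^{-2ah/N}$ and $c_1$ is small.
\end{proof}

\begin{proof}[\bf Proof of the upper bound]
Suppose that $L^*e^{2ah/N}$ is unbounded as $h\to\infty$. Along a sequence of periods, we can then choose controllers that tolerate lengths $L\to0$ with $z_1=o(L^{N/2})$.

Let $Z$ be the real span of the products of two elements of $V$. It is a fixed finite-dimensional space of entire functions, and it contains the real and imaginary parts of every $F(z,\cdot)$ on the real axis. We use two properties of such a space.

i) A nonzero element of $Z$ has at most $N_0$ zeros in $[-1,1]$, for some $N_0$. This follows from Hurwitz's theorem and compactness of the unit sphere of $Z$.

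ii) For each $i$, we have $|\varphi^{(i)}(0)|\le C_iL^{-i}\max_{|\Delta|\le L/2}|\varphi|$ for all $\varphi\in Z$ and all small $L$. To see this, choose a basis of $Z$ with distinct orders of vanishing at $0$. After the substitution $\Delta=Lx/2$ and normalization, this basis converges locally uniformly to distinct monomials.

On $\Db\times[-L/2,L/2]$, take the continuous logarithm of $F$ that vanishes for $z=0$ and for $\Delta=0$. If $|\operatorname{Im}\log F(z,\Delta)|>N_0\pi$ at some point, then $\operatorname{Im}F(z,\cdot)$ is a nonzero element of $Z$ with more than $N_0$ zeros. Hence $|\operatorname{Im}\log F|\le N_0\pi$. By the Borel--Carath\'eodory inequality, $F$ is bounded for $|z|\le1/2$ by a constant independent of $h$ and of the controller.

Put
\[
\alpha:=1+z_1\partial_zF(0,\cdot),\qquad\beta:=F(z_1,\cdot).
\]
Then $\alpha\in V$, because $\partial_zF(0,\Delta)=-\operatorname{tr}(T'(0)r(\Delta))$. Also $\beta\in W$, by \eqref{eq:adm2}. Cauchy's estimates give $\alpha-1=O(z_1)$ and $\beta-\alpha=O(z_1^2)$ on $[-L/2,L/2]$.

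By ii), the derivatives at $0$ of $\alpha-1$ up to order $\lfloor N/2\rfloor$, and those of $\beta-\alpha$ up to order $N$, all tend to zero. The map from $(\alpha,\beta)\in V\times W$ to these derivatives is affine and independent of $h$, so its range is closed. Some pair therefore makes all of them zero, which contradicts Lemma~\ref{lem:pade}(b).
\end{proof}

\begin{remark}
By \eqref{eq:adm2}, the $(1,1)$ entry of $Tr(\Delta)$ is $0$ at $z=0$ and $1-e^{-a\Delta}$ at $z_1$. The Schwarz lemma then shows that \eqref{eq:sg} forces $L=O(e^{-ah})$. For the plants of Theorem~\ref{thm:two}, the small gain condition is thus conservative by a factor that grows exponentially with $h$.
\end{remark}

\begin{example}
Let $A=\operatorname{diag}(a,-a')$ with $a,a'>0$, and let $B=I$. Assumption~\ref{ass:gen} holds exactly when $a'\ne a$, and then $L^*$ is of order $e^{-2ah/3}$. If $a'=a$, we may take $\alpha=\beta=1$ in \eqref{eq:detE}, and $L^*=\infty$. Hence Theorem~\ref{thm:two} fails without a genericity assumption.
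\end{example}

\section{Concluding Remarks}
For unstable controllable single-input plants of any order, we bounded the offset range tolerated by LTI controllers from both sides through one scalar interpolation problem. The bounds determine the usable range up to absolute constants when $\gamma\ge56\rho$ or $\rho h\le n$. For long regular update periods, we found the exact leading term and its dependence on an error in the actuator model. For generic two-input plants with one unstable pole, we found the exact decay rate.

We have not obtained an exact formula at a fixed period for $n\ge2$, nor the leading constant when the model error is of the threshold order $M^{-k}$. Multi-input plants with several unstable poles or more than two inputs also lie outside the present results.

\end{document}
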